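\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\spnewtheorem{definitionrm}[theorem]{Definition}{\bfseries}{\normalfont}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\normalfont}

\newcommand{\sem}[1]{\llbracket #1\rrbracket^\sharp}
\newcommand{\bdia}[1]{\langle #1|}
\newcommand{\ud}{\triangleq}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\Jump}{\varnothing^{(\omega^\omega)}}

\begin{document}
\title{The Equational Theory of Abstract Interpretation on Kleene Algebra with Tests Is Not Arithmetical}
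\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Equational Theory of Abstract Interpretation on KAT}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Kleene algebra with tests (KAT) axiomatizes the program equivalences that hold in all concrete interpretations. Milanese and Ranzato equipped KAT with abstract domains and asked for an \emph{abstract Kleene algebra} that would do the same for abstract interpretation. Their semantics, which is that of local completeness logic, interprets a loop as the join of the iterates of its body. We prove that it has no effective sound and complete axiomatization. The inequalities valid in all abstract domains are many-one equivalent to the $\omega^\omega$-th iterate of the Turing jump, and are thus strictly harder than true first-order arithmetic. Those valid in all finite domains are $\Pi^0_1$-complete, and hardness holds without tests and with one loop on each side. We deduce that the sound inference rules of local completeness logic do not form an arithmetical set. In contrast, when loops are least fixpoints in complete lattices and a pointwise meet is added to the language, we give a finite, sound and complete axiomatization whose equational theory is decidable.
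\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT) \cite{Kozen97} describes what can be said about programs when nothing is known of their atomic commands. Its finitely many axioms prove exactly the equations that hold in all relational interpretations \cite{KS96}, and these equations are decidable in PSPACE \cite{CKS96}. KAT also derives every valid rule of propositional Hoare logic \cite{Kozen00}. With a modal operator \cite{MOH21} or a top element \cite{ZAG22}, it accounts for incorrectness logic too.

Abstract interpretation \cite{CC77} does not respect all the equations of KAT, since two equivalent programs may be analyzed with different precision. Local completeness logic (LCL), due to Bruni et al.~\cite{BGGR21}, is a program logic for proving that an analysis loses no precision on a given input. Milanese and Ranzato \cite{MR22} made LCL algebraic. To do so, they defined the abstract domains of a KAT and the abstract semantics of KAT terms.

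\paragraph{\textbf{The Problem.}}
The paper \cite{MR22} ends by asking for an \emph{abstract Kleene algebra} (AKA), which should be to abstract interpretation what KAT is to concrete interpretation. We take the completeness theorem of KAT as the standard to be met. Call an inequality $s\le t$ between programs a \emph{law} if the analysis of $s$ is below the analysis of $t$ for every abstract domain, every meaning of the atomic commands and every input. For concretely equivalent programs, this says that replacing $t$ by $s$ never costs precision. The problem is to axiomatize the laws and, if possible, to decide them.

Earlier work does not settle this question. The recursion-theoretic results on completeness of abstract interpretations \cite{GLR15,CG26} concern a fixed domain and a Turing-complete language, where concrete equivalence is already undecidable. Here atoms are uninterpreted and concrete equivalence is decidable. The pre-Kleene algebras of algebraic program analysis \cite{CBKR19,KZ26} keep both distributive laws, one of which fails in our setting. Dropping that law leads from languages to simulation \cite{Cohen09,MRS11}, and decision procedures are known for such algebras when iteration is a least fixpoint \cite{MRS11,Pradic24}. However, the abstract loop of \cite{BGGR21,MR22} is the join $\bigvee_n f^n(y)$ of the iterates of its body $f$, which can be strictly more precise than the least fixpoint. The closest observation is by Baldan et al.~\cite{BBRR26}. Their program logic has both kinds of loop, and it needs an infinitary rule only for the join of iterates.

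\paragraph{\textbf{Contributions.}}
We show that, for the semantics of \cite{MR22}, no effective axiom system meets this standard, and we determine the exact complexity of the laws.
\begin{itemize}
\item The set of laws is many-one equivalent to $\Jump$, the $\omega^\omega$-th iterate of the Turing jump (Theorem~\ref{thm:main}). The lower bound needs no tests. The degree is the same if we only allow domains that represent the empty property exactly, in which case our reduction uses one test.
\item The inequalities valid in all finite domains form a $\Pi^0_1$-complete set. Hardness holds for test-free programs with one loop each, and also for the single domain of integer congruences, with actions ranging over all relations (Theorem~\ref{thm:finite} and Corollary~\ref{cor:finite}).
\item The sound one-premise inference rules of LCL do not form an arithmetical set (Corollary~\ref{cor:lcl}). Hence Kozen's theorem on Hoare rules \cite{Kozen00} has no analogue for LCL.
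\item An AKA does exist if loops are least fixpoints in complete lattices and a pointwise meet is added. It covers Boolean guards and has a decidable equational theory (Theorem~\ref{thm:aka}).
\end{itemize}

The degree $\Jump$ has appeared before in infinitary action logic, in the presence of residuals and either multiplexing \cite{Psh23} or hypotheses \cite{KPS24}. Here it arises from plain inequalities between regular expressions. The reason is that, in the simulation game associated with an inequality, a player who enters a loop must commit to a number of iterations. Platzer \cite{Platzer15} calls this reading of iteration \emph{advance notice semantics}. A committed number is a counter that can only decrease. We show that the two players can nevertheless be forced to pass a number back and forth while computing on it, with nested loops serving as ordinal clocks.

\section{Background on Abstract Interpretation in KAT}

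We recall the setting of \cite{MR22}. A \emph{bdKAT} is a KAT $K$ with an operator $\bdia{a}:\Test(K)\to\Test(K)$ for each $a\in K$, such that $\bdia{a}p\le q\Leftrightarrow p\cdot a\le a\cdot q$ and $\bdia{a\cdot b}p=\bdia{b}\bdia{a}p$. This operator preserves finite joins, and $\bdia{q}p=p\cdot q$ for tests $q$. As in \cite{MR22}, countable sets of tests are assumed to have joins. In the \emph{relational} bdKAT $\wp(X\times X)$, tests are identified with subsets of $X$, and $\bdia{a}p$ is the image of $p$ under $a$.

Let $\Sigma$ and $B$ be countably infinite sets of primitive actions and primitive tests. Terms are given by
\[ t ::= a\in\Sigma \mid p\in B\mid 0\mid 1\mid t+t\mid t\cdot t\mid t^*. \]

\begin{definitionrm}[Abstract Interpretation \cite{MR22}]\label{def:ai}
An \emph{interpretation} consists of a bdKAT $K$, a map $u:\Sigma\cup B\to K$ with $u(B)\subseteq\Test(K)$, and a poset $A$ with countable joins, related to $\Test(K)$ by a Galois insertion $\alpha:\Test(K)\to A$, $\gamma:A\to\Test(K)$. Put $\bot\ud\alpha(0)$. For $c\in\Sigma\cup B$ and $y\in A$, the abstract semantics is
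\begin{align*}
\sem{c}y&\ud\alpha(\bdia{u(c)}\gamma(y)) & \sem{s+t}y&\ud\sem{s}y\vee\sem{t}y\\
\sem{0}y&\ud\bot & \sem{s\cdot t}y&\ud\sem{t}(\sem{s}y)\\
\sem{1}y&\ud y & \sem{t^*}y&\ud\textstyle\bigvee_{n\in\bN}(\sem{t})^n y .
\end{align*}
The interpretation is \emph{finite} if $A$ is finite, and \emph{strict} if $\gamma(\bot)=0$. An inequality $s\le t$ \emph{holds} in it if $\sem{s}y\le\sem{t}y$ for all $y\in A$. It is a \emph{law} if it holds in every interpretation. \qed
\end{definitionrm}

Since $s\le t$ means $s+t=t$, axiomatizing equations and axiomatizing inequalities are the same problem. We write $\post_t$ for the concrete semantics of $t$, that is, the diamond of the element of $K$ denoted by $t$. By \cite[Section~3]{MR22}, $\post_t$ equals $\sem{t}$ for the identity abstraction $A=\Test(K)$, and $\alpha(\post_t\,p)\le\sem{t}\alpha(p)$ in every interpretation.

\begin{examplebf}\label{ex:int}
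Take the interval domain on $\bZ$ and $u(a)=\{(0,2),(1,3)\}$. The iterates of $\sem{a}$ from $[0,0]$ are $[0,0],[2,2],\bot,\dots$, so $\sem{a^*}[0,0]=[0,2]$. But $\sem{a}[0,2]=[2,3]$. Hence $a^*\cdot a\le a^*$ is not a law. \qed
\end{examplebf}

Ordinals $\xi<\omega^\omega$ are coded by their Cantor normal forms. By recursion on $\xi$, let $J_\xi$ be the halting problem relative to
\[ J_{<\xi}\ud\{(\eta,n)\mid \eta<\xi,\ n\in J_\eta\}, \]
and put $\Jump\ud J_{<\omega^\omega}$. The set $J_{<\omega}$ already has the degree of true first-order arithmetic. See \cite{AK00} for this hierarchy and for effective transfinite recursion.

\section{Laws as Simulations}

\subsection{Frames}

We first isolate the structure on which the abstract semantics depends.

\begin{definitionrm}[Frame]
A \emph{frame} is a poset $L$ with countable joins, including a least element, and with monotone maps $f_c:L\to L$ for $c\in\Sigma\cup B$, such that $f_p(f_p y)=f_p y\le y$ for $p\in B$. Terms are evaluated as in Definition~\ref{def:ai}, with $\sem{c}\ud f_c$. \qed
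\end{definitionrm}

\begin{lemma}\label{lem:frames}
The maps $\sem{c}$ of an interpretation form a frame. Conversely, let $L$ be a frame that is a complete lattice.
\begin{enumerate}[{\rm (i)}]
\item $L$ is the frame of a relational interpretation in which every $\gamma(y)$ is nonempty.
\item Adding a new least element to $L$ gives the domain of a strict relational interpretation, in which $0$-free terms act on $L$ as before.
\end{enumerate}
\end{lemma}
\begin{proof}
For a test $p$ we have $\sem{p}y=\alpha(\gamma(y)\cdot u(p))\le y$. Also $\gamma(y)\cdot u(p)\le\gamma(\sem{p}y)\cdot u(p)$, whence $\sem{p}y\le\sem{p}\sem{p}y$.

For (i), take $X=L$, $\gamma(z)=\{y\mid y\le z\}$ and $\alpha(Y)=\bigvee Y$. Let $u(a)$ be the graph of $f_a$ and let $u(p)=\{y\mid f_p y=y\}$. For each $c\in\Sigma\cup B$, the set $\bdia{u(c)}\gamma(z)$ has greatest element $f_c z$. So $\sem{c}=f_c$.

For (ii), let the new element represent $\varnothing$. The sets just considered are nonempty, so atoms act on $L$ as before. Nonempty joins in $L$ are also unchanged. \qed
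\end{proof}

\subsection{Processes}

The outermost operation of an analysis corresponds to the last command of the program, so it is convenient to read programs backwards. \emph{From now on, juxtaposition $st$ stands for $t\cdot s$.} Thus $\sem{st}=\sem{s}\circ\sem{t}$.

Processes and moves are defined inductively, so both are well founded. A \emph{process} is a countable set of moves. A \emph{move} is either the symbol $\checkmark$ or a pair $(c,P)$, where $c\in\Sigma\cup B$ and $P$ is a process. Put $I\ud\{\checkmark\}$. Terms act on processes by
\begin{gather*}
cP\ud\{(c,P)\},\qquad 0P\ud\varnothing,\qquad 1P\ud P,\\
(s+t)P\ud sP\cup tP,\qquad (st)P\ud s(tP),\qquad t^*P\ud\textstyle\bigcup_{n}t^nP .
\end{gather*}

\begin{definitionrm}[Simulation]\label{def:sim}
We write $P\preceq Q$ if $\mu\lhd Q$ for all $\mu\in P$, where recursively, for $a\in\Sigma$ and $p\in B$:
\begin{itemize}
\item $\checkmark\lhd Q$ iff $\checkmark\in Q$;
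\item $(a,P')\lhd Q$ iff $P'\preceq Q'$ for some $(a,Q')\in Q$;
\item $(p,P')\lhd Q$ iff $P'\preceq Q$, or $(p,P')\lhd Q'$ for some $(p,Q')\in Q$. \qed
\end{itemize}
\end{definitionrm}

Without tests this is ordinary simulation. The next theorem adapts its known connection with one-sided distributivity \cite{Cohen09,MRS11}. A process is \emph{hereditarily finite} if only finitely many moves occur in it, counting all depths.

\begin{theorem}[Characterization of Laws]\label{thm:char}
The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $s\le t$ is a law;
\item $s\le t$ holds in every frame;
\item $sI\preceq tI$.
\end{enumerate}
If they fail, then $s\le t$ fails in a frame that is a complete lattice. This frame can be taken finite if $P\not\preceq tI$ for some hereditarily finite $P\subseteq sI$.
\end{theorem}
\begin{proof}
Given a frame and an element $y$ of it, define
\[ \val(\checkmark)\ud y,\qquad \val(c,P)\ud f_c(\val(P)),\qquad \val(P)\ud\textstyle\bigvee_{\mu\in P}\val(\mu). \]
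Induction on $t$ gives $\val(tP)=\sem{t}\val(P)$. In particular $\val(tI)=\sem{t}y$.

\smallskip\noindent
(iii)$\Rightarrow$(ii): By induction, $\mu\lhd Q$ implies $\val(\mu)\le\val(Q)$. For actions this is monotonicity. For $\mu=(p,P')$, the first alternative gives $\val(\mu)\le\val(P')\le\val(Q)$. The second gives $\val(\mu)=f_p(\val(\mu))\le f_p(\val(Q'))\le\val(Q)$.

\smallskip\noindent
(ii)$\Rightarrow$(i): By Lemma~\ref{lem:frames}.

\smallskip\noindent
(i)$\Rightarrow$(iii): Suppose that $P\subseteq sI$ and $P\not\preceq tI$. Let $M$ be the set of moves occurring in $P$ at any depth. Call $Y\subseteq M$ \emph{closed} if it contains every test move $(p,P')\in M$ with $P'\subseteq Y$, and let $\cl$ be the associated closure operator. The closed sets form a complete lattice, which is finite if $M$ is. It becomes a frame with
\[ f_aY\ud\cl\{(a,P')\in M\mid P'\subseteq Y\},\qquad f_pY\ud\cl\{(p,P')\mid (p,P')\in Y\}. \]
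Take $y\ud\cl(M\cap I)$. We need two facts.

First, $\mu\in\val(\mu)$ for all $\mu\in M$. This is clear for $\checkmark$. For $\mu=(c,P')$, induction gives $P'\subseteq\val(P')$. If $c$ is an action, then $\mu\in f_c(\val(P'))$ by definition. If $c$ is a test, then $\mu\in\val(P')$ by closedness, and again $\mu\in f_c(\val(P'))$.

Second, $\val(Q)\subseteq\|Q\|\ud\{\mu\in M\mid\mu\lhd Q\}$ for every process $Q$. The set $\|Q\|$ is closed, by the first alternative for tests. If $\checkmark\in Q$, it contains $y$. If $(c,Q')\in Q$, then $\val(Q')\subseteq\|Q'\|$ by induction, so the generators of $f_c(\val(Q'))$ lie in $\|Q\|$ by Definition~\ref{def:sim}.

Thus $P\subseteq\val(P)\subseteq\sem{s}y$, whereas $\sem{t}y\subseteq\|tI\|$ and $P\not\subseteq\|tI\|$. So $s\le t$ fails in this frame, and it is not a law by Lemma~\ref{lem:frames}(i). \qed
\end{proof}

Together with Lemma~\ref{lem:frames}(ii), this gives the following.

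\begin{corollary}\label{cor:strict}
An inequality between $0$-free terms is a law iff it holds in all strict interpretations.
\end{corollary}

\section{Laws of Finite Abstract Domains}

We encode a cellular automaton by two loops, of which one counts time and the other counts space. This division of roles comes from the heap games of Larsson and W\"astlund \cite{LW13}.

\subsection{Monotone Cellular Automata}

A \emph{monotone automaton} is a map on subsets of $\bZ$ of the form
\begin{equation}\label{eq:F}
F(Z)=\textstyle\bigcap_{C\in\mathcal C}(Z+C),
\end{equation}
where $\mathcal C$ is a nonempty family of nonempty subsets of some $\{1,\dots,k\}$, and $Z+C$ is the set of sums. A set $Z$ is \emph{immortal} if $F^n(Z)\ne\varnothing$ for all $n$.

\begin{lemma}\label{lem:ca}
There is a monotone automaton for which immortality of finite nonempty sets $Z\subseteq\bN$ is $\Pi^0_1$-hard.
\end{lemma}
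\begin{proof}
Fix a deterministic universal Turing machine whose head moves at every step and never leaves the left end of the tape. Write a configuration as a word ${\vdash}\,c_1\cdots c_l\,{\dashv}$ in which one $c_i$ is tagged with the state. View it as a partial map $w:\bZ\rightharpoonup\Gamma$ defined on $0,\dots,l+1$, where $\Gamma=\{1,\dots,g\}$ codes the symbols.

A \emph{rule} is a pair $(\pi,c)$ of a nonempty partial map $\pi:\{-2,\dots,1\}\rightharpoonup\Gamma$ and a symbol $c$. It \emph{fires} at $j$ if $w(j+i)=\pi(i)$ wherever $\pi(i)$ is defined. The successor $w'$ of $w$ then has $w'(j)=c$, and $w'$ is undefined where no rule fires. Choose rules with the following effect.
\begin{itemize}
\item A cell that is not an end marker, does not carry the halting state and has two defined neighbours is updated according to the machine.
\item The marker $\vdash$ is kept if its right neighbour is defined.
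\item The marker $\dashv$ is kept if its left neighbour is defined and is not a head about to move right. If it is such a head, $\dashv$ becomes a blank tagged with the new state, and $\dashv$ is written in the next cell.
\end{itemize}
Starting from a configuration, these rules never conflict, and they follow the machine until it halts. At that point the head cell becomes undefined. No new cell is defined afterwards, and the hole widens at each step until nothing is left. So the maps remain nonempty iff the machine runs forever.

Put $N\ud 2g+3$ and
\[ \enc(w)\ud\textstyle\bigcup_{j\in\mathrm{dom}(w)}\big(Nj+\{0,1,2w(j)+1\}\big). \]
The only consecutive integers in $\enc(w)$ are the pairs $Nj,Nj+1$. Hence $m+\enc(\pi)\subseteq\enc(w)$ iff $m=Nj$ for some $j$ at which $(\pi,c)$ fires. Let $F(Z)$ be the union of the sets $m+2N+\{0,1,2c+1\}$ over all rules $(\pi,c)$ and all $m\in\bZ$ with $m+\enc(\pi)\subseteq Z$. Then $F$ commutes with translations and $F(\enc(w))=2N+\enc(w')$. So the code of an initial configuration is immortal iff the machine does not halt.

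Finally, since $\enc(\pi)\subseteq[-2N,2N)$, the condition $n\in F(Z)$ is a nonempty disjunction of nonempty conjunctions of conditions $n-d\in Z$ with $1\le d\le5N$. Its conjunctive normal form gives \eqref{eq:F}. \qed
\end{proof}

\subsection{Undecidability with One Loop}

Fix $F$ as in Lemma~\ref{lem:ca}. Using actions $\sigma$, $\tau$ and $a_C$ for $C\in\mathcal C$, define
\[ s_F\ud\sum_{C\in\mathcal C}a_C\,\tau^k,\qquad\quad t_F\ud\sigma+\tau+\sum_{C\in\mathcal C}\sum_{d\in C}a_C\,\tau^{k+1-d}. \]
For a finite nonempty $Z\subseteq\bN$ with maximum $h$, put $x_Z\ud\sigma^h$ and $y_Z\ud\sum_{d\in Z}\sigma^{h-d}$. Consider the following inequality, written in program order:
\begin{equation}\label{eq:EZ}
x_Z\cdot s_F^*\ \le\ y_Z\cdot t_F^* .
\end{equation}
The two loops are fixed, and only the loop-free code before them depends on $Z$.

\begin{theorem}[One-Loop Reduction]\label{thm:finite}
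If $Z$ is immortal, then \eqref{eq:EZ} is a law. Otherwise it fails in a finite frame, and hence in a finite strict relational interpretation.
\end{theorem}
\begin{proof}
Let $P_n\ud s_F^n\,x_ZI$ and $Q_m\ud t_F^m\,y_ZI$. We prove by induction on $n$ that
\begin{equation}\label{eq:diag}
P_n\preceq Q_m\ \Leftrightarrow\ m\in F^n(Z).
\end{equation}
The paths from $Q_m$ that use only $\sigma$ and end in a process containing $\checkmark$ have the lengths $m+h-d$ with $d\in Z$. So $P_0=\sigma^hI\preceq Q_m$ iff $m\in Z$.

The moves of $P_{n+1}$ are $\mu_C\ud(a_C,\tau^kP_n)$ for $C\in\mathcal C$. The process $Q_0$ has no move labelled $a_C$ or $\tau$. For $m\ge1$, the only $\tau$-move of $Q_m$ leads to $Q_{m-1}$, and its $a_C$-moves lead to $\tau^{k+1-d}Q_{m-1}$ for $d\in C$. Therefore
\begin{align*}
\mu_C\lhd Q_m&\Leftrightarrow m\ge1\text{ and }\tau^{d-1}P_n\preceq Q_{m-1}\text{ for some }d\in C\\
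&\Leftrightarrow m\ge d\text{ and }P_n\preceq Q_{m-d}\text{ for some }d\in C\\
&\Leftrightarrow m\in F^n(Z)+C .
\end{align*}
Intersecting over $C$ gives \eqref{eq:diag} for $n+1$.

By Theorem~\ref{thm:char}, \eqref{eq:EZ} is a law iff $\bigcup_nP_n\preceq\bigcup_mQ_m$. If $Z$ is immortal, this follows from \eqref{eq:diag}. If $F^n(Z)=\varnothing$, the last display shows that no $Q_m$ matches any move of $P_{n+1}$. As $P_{n+1}$ is hereditarily finite, \eqref{eq:EZ} fails in a finite frame. The terms are $0$-free, so Lemma~\ref{lem:frames}(ii) applies. \qed
\end{proof}

The counterexamples do not require unusual domains. Granger's \emph{congruence domain} \cite{Granger89} abstracts $\wp(\bZ)$ by $\varnothing$ and the sets $m+n\bZ$ with $n\ge0$.

\begin{corollary}\label{cor:finite}
Let $\mathcal I$ be a class of interpretations that contains either all finite strict relational interpretations, or all relational interpretations on $\bZ$ with the congruence domain. Then the set of inequalities that hold throughout $\mathcal I$ is $\Pi^0_1$-hard, and so is not computably enumerable. For the class of all finite interpretations, it is $\Pi^0_1$-complete.
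\end{corollary}
\begin{proof}
The first case follows from Lemma~\ref{lem:ca} and Theorem~\ref{thm:finite}. The upper bound holds because one can search through all finite frames for a counterexample.

For the second case, suppose that \eqref{eq:EZ} fails in a finite frame $L$. Choose distinct primes $\pi_z$ for $z\in L$, and put $n_y\ud\prod_{z\ge y}\pi_z$ and $\iota(y)\ud n_y\bZ$. Then $n_{y'}\in\iota(y)$ iff $y'\le y$, and $\gcd(n_y,n_{y'})=n_{y\vee y'}$. So $\iota$ is an order embedding into the congruence domain that preserves nonempty joins. Let
\[ u(a)\ud\{(n_y,m)\mid y\in L,\ m\in\iota(f_ay)\}. \]
The image of $\iota(y)$ under $u(a)$ is $\iota(f_ay)$. Hence $\iota$ commutes with the semantics of all terms without tests or $0$, and \eqref{eq:EZ} fails in this interpretation. \qed
\end{proof}

\section{Laws of Arbitrary Abstract Domains}

\subsection{The Upper Bound}

Let $\oplus$ be the natural sum of ordinals. Define the \emph{rank} $o(t)<\omega^\omega$ by
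\[ o(0)=o(1)=0,\quad o(c)=1,\quad o(s+t)=\max(o(s),o(t)),\quad o(st)=o(s)\oplus o(t), \]
and let $o(t^*)$ be the least power of $\omega$ strictly above $o(t)$. A term is \emph{nullable} if, as a regular expression over $\Sigma\cup B$, it accepts the empty word. The next lemma is a variant of Antimirov's partial derivatives \cite{Antimirov96}.

\begin{lemma}\label{lem:der}
From $t$ one can enumerate a set $\partial t$ of pairs $(c,t')$ with $o(t')<o(t)$, such that for every $P$ the process $tP$ consists of the moves $(c,t'P)$ with $(c,t')\in\partial t$, together with the moves of $P$ if $t$ is nullable.
\end{lemma}
\begin{proof}
Let $\partial0=\partial1=\varnothing$, $\partial c=\{(c,1)\}$ and $\partial(s+t)=\partial s\cup\partial t$. Let $\partial(st)$ be $\{(c,s't)\mid(c,s')\in\partial s\}$, with $\partial t$ added if $s$ is nullable. Let $\partial(t^*)=\{(c,t't^n)\mid(c,t')\in\partial t,\ n\in\bN\}$. Both claims follow by induction on $t$, since the ordinals below a power of $\omega$ are closed under $\oplus$. \qed
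\end{proof}

\begin{proposition}\label{prop:upper}
The set of laws is many-one reducible to $\Jump$.
\end{proposition}
\begin{proof}
Give $s\le t$ the weight $o(s)\oplus o(t)$. By Theorem~\ref{thm:char} and Lemma~\ref{lem:der}, it is a law iff:
\begin{itemize}
\item $t$ is nullable if $s$ is;
\item for all $(a,s')\in\partial s$ with $a\in\Sigma$, $s'\le t'$ is a law for some $(a,t')\in\partial t$;
\item for all $(p,s')\in\partial s$ with $p\in B$, either $s'\le t$ is a law, or $ps'\le t'$ is a law for some $(p,t')\in\partial t$.
\end{itemize}
All the inequalities mentioned here have smaller weight, because $o(ps')\le o(s)$. So the laws of weight $\xi$ are $\Pi^0_2$ in the laws of smaller weight, uniformly in $\xi$.

By effective transfinite recursion we obtain, computably in $\xi$, an algorithm with oracle $J_{2\xi+1}$ that decides the laws of weight $\xi$. Indeed, $\eta<\xi$ implies $2\eta+1<2\xi$, so the laws of smaller weight are decidable from $J_{<2\xi}$. The double jump of this set is uniformly computable from $J_{2\xi+1}$. Finally, acceptance of a given input by the algorithm is an instance of $J_{2\xi+2}$, and $2\xi+2<\omega^\omega$. \qed
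\end{proof}

\subsection{Clocks and Refereed Games}

For a term $r$, define $r^{[0]}\ud1+r$ and $r^{[h+1]}\ud(r^{[h]})^*$. These nested loops count down from an ordinal.

\begin{lemma}[Clocks]\label{lem:clock}
Fix a term $r$ and a process $R$, and let $R_\xi\ud R\cup\bigcup_{\eta<\xi}rR_\eta$ for $\xi<\omega^\omega$. Then $r^{[h]}R=R_{\omega^h}$.
\end{lemma}
\begin{proof}
We show $r^{[h]}R_\xi=R_{\xi+\omega^h}$ for all $\xi$, by induction on $h$. For $h=0$ this reads $R_\xi\cup rR_\xi=R_{\xi+1}$. For the step, $r^{[h+1]}R_\xi=\bigcup_nR_{\xi+\omega^hn}=R_{\xi+\omega^{h+1}}$. \qed
\end{proof}

We next introduce games that are easier to program than simulations. The players are Spoiler (S) and Duplicator (D).

\begin{definitionrm}[Refereed Game]
Fix a finite set of at least two actions, called \emph{marks}. A \emph{tape} is a process in which all moves, at any depth, are labelled by marks. A \emph{referee} is a finite deterministic automaton over the marks, with transition function $\delta$. It has a nonempty set of S-states, a nonempty set of D-states, and two final states $\win_{\rm S}$ and $\win_{\rm D}$ without outgoing transitions. Every cycle must contain both an S-state and a D-state.

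A position $(q,P,Q)$ consists of a state and two tapes. At an S-state, S picks $(c,P')\in P$ and play continues from $(\delta(q,c),P',Q)$. At a D-state, D picks $(c,Q')\in Q$ and play continues from $(\delta(q,c),P,Q')$. We say that the referee \emph{reads} $c$ from that player. A player who cannot move loses, and a final state names the winner. \qed
\end{definitionrm}

Since tapes are well founded, every play is finite. To compile the referee into terms, we must deal with the fact that a term forgets the referee's state whenever it passes to its next mark. We arrange that the other term remembers the state at exactly those moments. False reports are punished in the manner of Defender's forcing \cite{JS08}.

\begin{lemma}[Compilation]\label{lem:compile}
Given a referee, a state $q_0$ and $0$-free terms $e_1,e_2$ over the marks, one can compute terms $s,t$ without tests or $0$ such that {\rm D} wins from $(q_0,e_1\varnothing,e_2\varnothing)$ iff $s\varnothing\preceq t\varnothing$.
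\end{lemma}
\begin{proof}
The actions are the marks $c,c'$, the non-final states $q,q'$, and a fresh action $z$. For every state $q$ and mark $c$, define
\[
s_q\ud\begin{cases}
1&q\text{ an S-state}\\
q\sum_c c\,s_{\delta(q,c)}&q\text{ a D-state}\\
z&q\text{ final}
\end{cases}
\qquad\quad
\hat c\ud\sum_{q\text{ S-state}}q\,c\,s_{\delta(q,c)} .
\]
The recursion ends because no cycle consists of D-states only. Let $\hat e$ be the result of substituting $\hat c$ for each $c$ in $e$, and put $s\ud s_{q_0}\hat e_1$.

Let $r$ be the sum of all the actions. Choose $h$ with $o(s)\le\omega^h$ and put $U\ud r^{[h]}$. We claim that
\begin{equation}\label{eq:U}
P\preceq UR\quad\text{for every $R$ and every $P$ reachable by moves from $s\varnothing$.}
\end{equation}
By Lemma~\ref{lem:der}, such a $P$ is $s'\varnothing$ with $o(s')\le\omega^h$. In the notation of Lemma~\ref{lem:clock}, $o(s')\le\xi$ implies $s'\varnothing\preceq R_\xi$, by induction on $\xi$: a move $(a,s''\varnothing)$ with $o(s'')<o(s')$ is matched by $(a,R_{o(s'')})$. This proves \eqref{eq:U}.

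Now define
\begin{gather*}
t_q\ud\begin{cases}
q\sum_c c\,t_{\delta(q,c)}+\sum_{q'\ne q}q'U&q\text{ an S-state}\\
1&q\text{ a D-state or }q=\win_{\rm S}\\
zU&q=\win_{\rm D}
\end{cases}\\
\check c\ud\sum_{q\text{ D-state}}q\,\Big(c\,t_{\delta(q,c)}+\sum_{c'\ne c}c'U\Big),
\end{gather*}
and $t\ud t_{q_0}\check e_2$, again by substitution. For a tape $P$, let $\hat P\ud\bigcup_{(c,P')\in P}\hat c\,\hat{P'}$, and define $\check P$ likewise. These operations commute with unions, so they send $eP$ to $\hat e\hat P$ and $\check e\check P$. It therefore suffices to show, for every reachable position, that
\[ \text{D wins from }(q,P,Q)\ \Leftrightarrow\ s_q\hat P\preceq t_q\check Q . \]
Note that $s_q\hat P$ is then reachable from $s\varnothing$, so \eqref{eq:U} applies to its descendants. We use induction on the game.

\smallskip\noindent
($q$ final): The left side is $z\hat P$. It is simulated by $zU\check Q$, by \eqref{eq:U}. It is not simulated by $\check Q$, which has no $z$-move.

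\smallskip\noindent
($q$ an S-state): The left side has the moves $(q',c\,s_{\delta(q',c)}\hat{P'})$, for S-states $q'$ and $(c,P')\in P$. Those with $q'\ne q$ are matched, by \eqref{eq:U}. A move with $q'=q$ has a single possible answer, which succeeds iff $s_{\delta(q,c)}\hat{P'}\preceq t_{\delta(q,c)}\check Q$. So simulation holds iff D wins after every choice of S.

\smallskip\noindent
($q$ a D-state): The left side has a single move, labelled $q$, which leads to $\bigcup_{c'}c'\,s_{\delta(q,c')}\hat P$. Its possible answers correspond to the moves $(c,Q')\in Q$. After such an answer, the moves labelled $c'\ne c$ are matched by \eqref{eq:U}. The move labelled $c$ is matched iff $s_{\delta(q,c)}\hat P\preceq t_{\delta(q,c)}\check{Q'}$. So simulation holds iff D has a winning choice. \qed
\end{proof}

\subsection{Encoding Infinite Graphs}

A \emph{ranked graph} is a computably enumerable relation $\to$ on $\bN$ with a computable map $\rk:\bN\to\omega^\omega$ such that $v\to v'$ implies $\rk(v')<\rk(v)$. By recursion on the rank, call a vertex \emph{good} if it has a successor that is not good.

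\begin{proposition}\label{prop:graph}
Fix a ranked graph. From a vertex $v$ one can compute terms $s,t$ without tests or $0$ such that $v$ is good iff $s\varnothing\preceq t\varnothing$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:compile}, it suffices to build a refereed game that D wins iff $v$ is good. The players take turns, each turn consisting of a computation that produces a successor of the current vertex.

\smallskip\noindent\emph{The machine.}
There is a nondeterministic counter machine that, started on $(w,0,\dots,0)$, can stop exactly on the tuples $(w',0,\dots,0)$ with $w\to w'$. Following Minsky \cite{Minsky67}, code its counters as the exponents of the primes $2,3,5,\dots$ in one register. For a prime $\pi$, increment becomes $k\mapsto\pi k$ and decrement becomes $\pi k\mapsto k$. A zero test becomes a choice among the partial identities on the numbers $\pi k+n$, for $0<n<\pi$.

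We obtain a machine with finitely many locations and instructions. Each instruction leads from a location to a location and applies a partial map of the form
\begin{equation}\label{eq:affine}
mk+n\ \mapsto\ m'k+n'\qquad(k\in\bN),
\end{equation}
with constants $m,m'\ge1$ and $n,n'\ge0$. There are distinct locations $\mathsf{in}$, which no instruction enters, and $\mathsf{out}$, which no instruction leaves. The machine can go from $(\mathsf{in},2^w)$ to $(\mathsf{out},x)$ iff $x=2^{w'}$ for some $w'$ with $w\to w'$.

\smallskip\noindent\emph{The tapes.}
The marks are $\#$, $\$$ and the \emph{digits}. The digits are the names of the instructions and one more symbol, $\mathsf{check}$. Let $\mathsf d$ be the sum of all digits, and put
\[ \mathsf r\ud\mathsf d^*\,\mathsf d\,\#,\qquad \mathsf b\ud\$\,(1+\mathsf r)^*,\qquad T_\xi\ud\textstyle\bigcup_{\eta<\xi}\mathsf b\,T_\eta,\qquad T_{l,\xi}\ud(1+\mathsf r)^l\,T_\xi . \]
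A player with tape $T_{l,\xi}$ is \emph{idle}. A player with tape $\mathsf d^{x+1}\#\,T_{l,\xi}$ \emph{holds} the number $x$. In both cases $l$ is the player's \emph{credit} and $\xi$ is the player's \emph{clock}. Unfolding the definitions, an idle player has exactly two kinds of move.
\begin{enumerate}[{\rm (a)}]
\item Play any digit and go to $\mathsf d^y\#\,T_{l',\xi}$, for any $y\in\bN$ and $l'<l$. We call this \emph{announcing} $y$.
\item Play $\$$ and go to $\bigcup_{l'}T_{l',\eta}$, for any $\eta<\xi$. The digit moves from there are the announcements with clock $\eta$ and an arbitrary new credit.
\end{enumerate}
From $\mathsf d^y\#\,T_{l,\xi}$, a player plays $y$ freely chosen digits, then $\#$, and is idle again.

\smallskip\noindent\emph{The referee.}
Play is divided into rounds. At the start of a round, one player, the \emph{holder}, is meant to hold some number $x$. The other, the \emph{writer}, is idle. The referee remembers these roles, a location $\ell$, and the \emph{mover}, that is, the player whose turn it is. A round has three steps.
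\begin{enumerate}[{\rm (1)}]
\item The referee reads from the writer a digit, optionally preceded by one $\$$. The $\$$ is forbidden if the writer is the mover and $\ell\ne\mathsf{in}$. If the writer is the mover, the digit must name an instruction leaving $\ell$, and $f$ denotes its map. Otherwise $f$ is the identity, so the writer merely copies. A writer who breaks these rules loses.

The writer has now announced some $y$. The announcement is \emph{correct} if $f(x)$ is defined and $y=x+f(x)+1$.

\item The referee reads one digit from the holder, who then has $x$ digits left. If this digit is $\mathsf{check}$, the game ends, and the writer wins iff the announcement is correct.

For $f$ as in \eqref{eq:affine}, correctness means that $x=mk+n$ and $y=(m+m')k+n+n'+1$ for some $k$. To decide this, the referee first reads $n$ digits from the holder and $n+n'+1$ from the writer. It then repeatedly reads one mark from each. If both are $\#$, the announcement is correct. If both are digits, it reads $m-1$ more digits from the holder and $m+m'-1$ more from the writer. A $\#$ at any other moment shows that the announcement is incorrect.

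\item Otherwise the referee reads alternately from the holder and the writer, until the holder plays $\#$. If the writer plays $\#$ earlier, the writer loses. After a correct announcement, the writer now holds $f(x)$ and the holder is idle. The two roles are exchanged.

If an instruction was named in step (1), $\ell$ becomes its target. If that target is $\mathsf{out}$, the turn ends: $\ell$ is reset to $\mathsf{in}$ and the other player, who is the next writer, becomes the mover.
\end{enumerate}
Unspecified transitions go to a final state. The referee has finitely many states, and each of its cycles reads from both players.

Choose $h$ with $\rk(v)<\omega^h$, and let $e_1\ud\mathsf d^{2^v+1}\#\,\mathsf b^{[h]}$ and $e_2\ud\mathsf b^{[h]}$. By Lemma~\ref{lem:clock}, S initially holds $2^v$, D is idle, and both clocks are $\omega^h$. The referee starts with $\ell=\mathsf{in}$ and with D as writer and mover.

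\smallskip\noindent\emph{The strategy.}
Let W be D if $v$ is good, and S otherwise. We give W a strategy that never loses. Since all plays are finite, this proves the proposition.

Player W makes only correct announcements, and plays $\mathsf{check}$ in step (2) exactly when the opponent's announcement is incorrect. Thus W wins whenever either player checks, and every completed round has a correct announcement. Moreover, W maintains the following invariant at the start of each turn:
\begin{quote}
the number held is $2^w$, the vertex $w$ is good iff W is the mover, and the clock of W is greater than $\rk(w)$.
\end{quote}
This holds initially. It remains to see that W can always announce when required, and that the invariant is preserved.

Suppose that W is the mover. Then W picks a successor $w'$ of $w$ that is not good, and a computation from $(\mathsf{in},2^w)$ to $(\mathsf{out},2^{w'})$, say with $j$ instructions. In the first round, W plays $\$$, lowers the clock to $\rk(w)$, and announces with new credit $j$. Then W follows the computation, spending one unit of credit on each later announcement.

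Suppose that the opponent is the mover. After the first announcement of the turn, the opponent has some credit $l$ and may not play $\$$ again in this turn. So the opponent makes at most $l+1$ announcements in the turn, and W has at most $l+1$ copies to make. At the first copy, if there is one, W plays $\$$, lowers the clock to $\rk(w)$, and announces with new credit $l$. This suffices for the remaining copies. If the turn is completed, the number held is $2^{w'}$ with $w\to w'$, and $w'$ is good because $w$ is not.

In both cases, at the end of the turn the clock of W is at least $\rk(w)>\rk(w')$. So the invariant holds for $w'$. \qed
\end{proof}

\subsection{The Degree of the Laws}

\begin{theorem}[Complexity of the Laws]\label{thm:main}
Each of the following sets is many-one equivalent to $\Jump$:
\begin{enumerate}[{\rm (i)}]
\item the laws;
\item the test-free laws;
\item the inequalities that hold in all strict interpretations.
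\end{enumerate}
In particular, none of them is the set of theorems of a finitary proof system with an arithmetical set of axioms and rules.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Proposition~\ref{prop:upper} covers (i) and (ii). In a strict interpretation every $\sem{t}$ fixes $\bot$. So the equations $0t=t0=0$, $0+t=t+0=t$ and $0^*=1$ hold, and they rewrite each term to $0$ or to a $0$-free term. An inequality $0\le t$ always holds. An inequality $s\le0$ with $s$ $0$-free fails, by Lemma~\ref{lem:frames}(ii). The remaining case reduces to (i) by Corollary~\ref{cor:strict}.

\smallskip\noindent\emph{Lower bound for {\rm(i)} and {\rm(ii)}.}
We define a ranked graph with three kinds of vertices, coded as numbers: $(\xi,n)$, $\neg(\xi,n)$ and $(\xi,Y,N)$. Here $\xi<\omega^\omega$, and $Y,N$ are finite sets of pairs $(\eta,k)$ with $\eta<\xi$. Their ranks are $3\xi+1$, $3\xi+2$ and $3\xi$, respectively. The edges are:
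\begin{itemize}
\item $(\xi,n)\to(\xi,Y,N)$ if the $n$-th oracle machine halts on $n$ with oracle $Y$, and $N$ is the set of pairs $(\eta,k)\notin Y$ with $\eta<\xi$ that it queries;
\item $(\xi,Y,N)\to w$ for $w\in Y$, and $(\xi,Y,N)\to\neg w$ for $w\in N$;
\item $\neg w\to w$.
\end{itemize}
By induction on $\xi$, the vertex $(\xi,n)$ is good iff $n\in J_\xi$. Indeed, by the inductive hypothesis, $(\xi,Y,N)$ is not good iff $Y\subseteq J_{<\xi}$ and $N\cap J_{<\xi}=\varnothing$. The vertex $(\xi,n)$ has such a successor iff the machine halts with oracle $J_{<\xi}$.

By Proposition~\ref{prop:graph}, we can compute from $(\xi,n)$ terms $s,t$ without tests or $0$ such that $n\in J_\xi$ iff $s\varnothing\preceq t\varnothing$. By Theorem~\ref{thm:char}, this holds iff $s0\le t0$ is a law.

\smallskip\noindent\emph{Lower bound for {\rm(iii)}.}
Fix a test $p$, and obtain $s',t'$ from these $s,t$ by replacing each action $a$ with $a+p$. By Corollary~\ref{cor:strict}, it suffices to show that $s0\le t0$ is a law iff $s'p\le t'p$ is a law. We argue in frames, using Theorem~\ref{thm:char}.

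If $s'p\le t'p$ is a law, taking $f_p$ constantly $\bot$ gives $s0\le t0$. Conversely, let $y$ be an element of a frame and put $z\ud f_py$. The elements above $z$ are closed under the maps $f_a\vee f_p$, since $f_pz=z$. With these maps as actions, and identities as tests, they form a frame with least element $z$ and the same nonempty joins. In that frame, $s0\le t0$ says that $\sem{s'}z\le\sem{t'}z$, as required.

\smallskip
The last assertion holds because the theorems of such a proof system form an arithmetical set. \qed
\end{proof}

The TopKAT semantics of \cite[Section~5]{MR22}, where $\sem{c}y=\alpha(\gamma(y)\cdot u(c))$, has the same laws. Its interpretations are frames, by the argument of Lemma~\ref{lem:frames}. They also include the relational interpretations, with a set $Y\subseteq X$ represented by $X\times Y$.

\subsection{Relationship with Local Completeness Logic}

In \cite{MR22}, a triple $[p]\,t\,[q]$ with $p,q\in\Test(K)$ is \emph{valid} if $q\le\post_t\,p$ and $\sem{t}\alpha(p)=\alpha(q)=\alpha(\post_t\,p)$. Given terms $t_1,t_2$, call the rule
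\[ \frac{[p]\;t_1\;[q]}{[p]\;t_2\;[q]} \]
\emph{sound} if it preserves validity in every interpretation and for all $p,q$. For Hoare triples, soundness of such rules over relational models is decidable \cite{Kozen00}.

\begin{corollary}\label{cor:lcl}
$\Jump$ is many-one reducible to the set of sound rules of this form.
\end{corollary}
\begin{proof}
Let $a$ be an action not occurring in $s$ or $t$. We show that $s\le t$ is a law iff the rule with $t_1=t+a$ and $t_2=s+t+a$ is sound.

If $s\le t$ is a law, then $t_1$ and $t_2$ have the same abstract semantics. By the identity abstraction, they also have the same concrete semantics. So the rule is sound.

Otherwise, Theorem~\ref{thm:char} and Lemma~\ref{lem:frames}(i) give a relational interpretation on a set $X$ and an element $y$ with $\sem{s}y\not\le\sem{t}y$ and $p\ud\gamma(y)\ne\varnothing$. Put $q\ud\gamma(\sem{t}y)$ and redefine $u(a)\ud X\times q$. Then $\post_t\,p\subseteq q=\post_a\,p$. Hence $\post_{t_1}p=q$ and $\sem{t_1}y=\alpha(q)$, so the premise is valid. The conclusion is not, because $\sem{t_2}y\ge\sem{s}y$ and $\sem{s}y\not\le\alpha(q)$. \qed
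\end{proof}

\section{Abstract Kleene Algebra for Fixpoint Loops}

The lower bounds rely on the iterates of a loop being analyzed separately. We now show that an AKA exists when loops compute least invariants instead. In this section all products are written in program order.

Let $\Sigma$ and $B$ be finite. Let $b,b'$ range over the free Boolean algebra on $B$, and let $i$ range over its atoms. \emph{Fixpoint terms} are given by
\[ t::=a\mid[b]\mid t+t\mid t\sqcap t\mid t\cdot t\mid\fix(t), \]
with $0\ud[\mathit{false}]$ and $1\ud[\mathit{true}]$. In an interpretation whose domain is a complete lattice, the new constructs mean
\begin{gather*}
\sem{[b]}y\ud\alpha(\gamma(y)\cdot u(b)),\qquad \sem{s\sqcap t}y\ud\sem{s}y\wedge\sem{t}y,\\
\sem{\fix(t)}y\ud\text{the least $z$ such that } y\vee\sem{t}z\le z .
\end{gather*}

\begin{definitionrm}[AKA]
The axioms of AKA state that $+,\sqcap$ form a lattice with least element $0$, that $\cdot,1$ form a monoid, and that
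\begin{gather}
x\cdot(y+z)=x\cdot y+x\cdot z,\qquad x\cdot(y\sqcap z)=x\cdot y\sqcap x\cdot z,\tag{A1}\\
x\cdot0=0,\qquad x\cdot z\le(x+y)\cdot z,\tag{A2}\\
1+\fix(x)\cdot x\le\fix(x),\qquad z+y\cdot x\le y\ \Rightarrow\ z\cdot\fix(x)\le y,\tag{A3}\\
[b\vee b']=[b]+[b'],\qquad[b]\cdot[b]=[b],\tag{A4}\\
a=\textstyle\sum_i[i]\cdot a\qquad\text{for each }a\in\Sigma.\tag{A5}
\end{gather}
Here $x,y,z$ are variables, while actions and guards are constants. \qed
\end{definitionrm}

Apart from the meet, (A1)--(A3) are the mirror image of M\"oller's lazy Kleene algebra \cite{Moller07}. Completeness of fixpoint induction is known in related settings, such as \'Esik's fixpoint terms with joins \cite{Esik00} and Pradic's Kleene algebras with distributive meets \cite{Pradic24}. What is specific to abstract interpretation is (A4) and (A5): guards are not required to commute, and a case split before a primitive action gains nothing. The proof below is a filtration argument.

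\begin{theorem}[Soundness and Completeness of AKA]\label{thm:aka}
For fixpoint terms $s,t$ the following are equivalent, where $|t|$ is the number of nodes of $t$:
\begin{enumerate}[{\rm (i)}]
\item {\rm AKA} proves $s\le t$;
\item $s\le t$ holds in all interpretations whose domain is a complete lattice;
\item $s\le t$ holds in all relational interpretations on at most $2^{|B|+|t|+1}$ states.
\end{enumerate}
In particular, these conditions are decidable.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): The monotone maps on a complete lattice satisfy the lattice and monoid axioms and (A1)--(A3). Axiom (A4) follows from additivity of $\alpha$ and the proof of Lemma~\ref{lem:frames}. For (A5),
\[ \sem{a}y=\textstyle\bigvee_i\alpha\big(\bdia{u(a)}(\gamma(y)\cdot u(i))\big)\le\bigvee_i\sem{a}\sem{[i]}y\le\sem{a}y . \]

\noindent(ii)$\Rightarrow$(iii): A finite domain is a complete lattice.

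\smallskip\noindent
(iii)$\Rightarrow$(i): Let $\cK$ be the algebra of terms modulo provable equality. For $y\in\cK$ and a term $r$, let $G(y,r)\subseteq\cK$ consist of $y\cdot r$ together with:
\begin{itemize}
\item $G(y,r_1)\cup G(y,r_2)$, if $r$ is $r_1+r_2$ or $r_1\sqcap r_2$;
\item $G(y,r_1)\cup G(y\cdot r_1,r_2)$, if $r=r_1\cdot r_2$;
\item $G(y\cdot r,r_1)$, if $r=\fix(r_1)$.
\end{itemize}
Adjoin a new top $\top$ to $\cK$, and let $L$ be the set of meets of subsets of $\{1\}\cup G(1,t)$. It is a lattice with at most $2^{|t|+1}$ elements, and we write $\vee$ for its join. Let $\rho(k)$ be the least element of $L$ above $k$. Define monotone maps on $L$ that fix $\top$ and otherwise satisfy
\[ f_ay\ud\rho(y\cdot a),\qquad e_iy\ud\rho(y\cdot[i]). \]
For $y\ne\top$ the axioms give $y=\sum_iy\cdot[i]$, $y\cdot[i]\cdot[i]=y\cdot[i]$ and $y\cdot a=\sum_iy\cdot[i]\cdot a$. Since $y\cdot[i]\le e_iy\le y$, it follows that, for all $y\in L$,
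\begin{equation}\label{eq:e}
\textstyle\bigvee_ie_iy=y,\qquad e_ie_iy=e_iy,\qquad\bigvee_if_ae_iy=f_ay .
\end{equation}

We realize $L$ on the set of states $X\ud\{(i,y)\mid y\in L,\ e_iy=y\}$. Let $\gamma(z)\ud\{(i,y)\in X\mid y\le z\}$, and let $\alpha$ take the join of the second components. A guard $b$ holds at $(i,y)$ iff $i\le b$. The relation $u(a)$ connects $(i,y)$ to every state of $\gamma(f_ay)$. For fixed $i$, the greatest $y$ with $(i,y)\in\gamma(z)$ is $e_iz$. So \eqref{eq:e} shows that $\alpha,\gamma$ form a Galois insertion, with $\sem{a}=f_a$ and $\sem{[b]}=\bigvee_{i\le b}e_i$. We prove two claims by induction on $r$.

\smallskip\noindent\emph{Claim 1. If $k\in\cK$, $y\in L$ and $k\le y$, then $k\cdot r\le\sem{r}y$.}
For actions and guards, use $k\cdot a\le f_ay$, $k\cdot[i]\le e_iy$ and $k\cdot[b]=\sum_{i\le b}k\cdot[i]$. For $+$ and $\sqcap$ use (A1), and for products apply the inductive hypothesis twice. For $r=\fix(r_1)$, let $z\ud\sem{r}y$, which we may assume differs from $\top$. Then $k\le z$ and $z\cdot r_1\le\sem{r_1}z\le z$. So $k\cdot r\le z$ by (A3).

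\smallskip\noindent\emph{Claim 2. If $y\in L\setminus\{\top\}$ and $G(y,r)\subseteq L$, then $\sem{r}y\le y\cdot r$.}
For actions, guards and sums, this holds because $y\cdot r$ belongs to $L$ and bounds the elements to which $\rho$ or $\vee$ is applied. For $\sqcap$ use (A1). For products, $\sem{r_2}\sem{r_1}y\le\sem{r_2}(y\cdot r_1)\le y\cdot r_1\cdot r_2$. For $r=\fix(r_1)$, the element $z\ud y\cdot r\in L$ satisfies $y\le z$ and $\sem{r_1}z\le z\cdot r_1\le z$, by (A3). So $\sem{r}y\le z$.

\smallskip
By the two claims and (iii), we have $s\le\sem{s}1\le\sem{t}1\le t$ in $\cK$. \qed
\end{proof}

On a finite domain, $\fix(t)$ and $(1+t)^*$ have the same semantics. So Theorem~\ref{thm:aka} also decides validity over finite domains in the original semantics, provided that every loop has the form $(1+t)^*$. By Corollary~\ref{cor:finite}, this proviso cannot be dropped.

\section{Conclusion}

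For the semantics on which local completeness logic is built, the laws of abstract interpretation have degree $\Jump$, and they are not computably enumerable even over finite domains. No effective algebra is therefore complete for them in the way that KAT is complete for concrete interpretations. For least fixpoint loops, such an algebra exists once a meet is added to the language. Two questions remain open.
\begin{itemize}
\item Corollary~\ref{cor:finite} uses the fact that every finite lattice embeds into the congruence domain with its nonempty joins preserved. This fails for intervals. Are the inequalities valid in the one-variable interval domain decidable?
\item Our lower bound for strict interpretations uses one test. The test-free inequalities valid in all strict interpretations are $\Pi^0_1$-hard and reducible to $\Jump$. What is their exact degree?
\end{itemize}

\end{document}
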